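# Near-Optimal Quantum Communication Lower Bounds for Improper Learning and Sparse Fitting in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one party holds the attributes of a data set and another holds the labels, quantum communication lowers the cost of low-dimensional fitting from order $1/\epsilon^2$ to order $1/\epsilon$. We prove that this saving does not extend to learning in general. For an explicit class of at most $2^d$ classifiers, with $d\ge C\log^2(1/\epsilon)$ and at least $(d/\epsilon)^C$ attributes, agnostic learning to excess error $\epsilon$ needs $\Omega\big(d/(\epsilon^2\log(1/\epsilon))\big)$ qubits, while $O(d/\epsilon^2)$ classical bits suffice. The bound allows any output predictor, any number of data points and rounds, and unlimited entanglement. The logarithm disappears for learners that use $O(d/\epsilon^2)$ data points. We also show that $w$-sparse softmax regression, and $w$-sparse least-square fitting with logistic noise, need $\Omega(N)$ qubits when there are $N=\Theta(w\log M/\epsilon^2)$ data points and $M\ge N^C$ attributes. Throughout, $C$ is a large constant and $\epsilon$ is below a small constant.

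---

The attributes and labels of a training set are often collected at different sites, and the channel between the sites can limit what is learned. Tang *et al.* [1] showed that a quantum channel helps. Their quantum counting protocol estimates a distributed correlation to error $\epsilon$ with $O(\log N/\epsilon)$ qubits, where classical protocols need order $1/\epsilon^2$ bits [2]. They applied it to least-square fitting and softmax regression with far fewer attributes than data points, and proposed it as a building block for other learning tasks. This raises a basic question: is the quadratic saving available for supervised learning in general?

Earlier work does not decide the question. For a single correlation, the $1/\epsilon$ scaling is optimal [3–5]. Exponential savings are known for other tasks, such as preparing a regression solution as a quantum state [6] and running certain distributed models [7]. In quantum learning theory, agnostic learning in VC dimension $d$ needs $\Omega(d/\epsilon^2)$ quantum examples [8], and forward-only access to the circuit that prepares them does not help [9]. These lower bounds do not apply to communication, because two parties can reflect about their data states, as quantum counting does. Such reflections give a generic quadratic gain in noiseless learning [10], and they have also been used for agnostic learning of a fixed finite class [11].

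The hardest learners to rule out are the *improper* ones, which may output any predictor that competes with the model class. For them it is not enough to show that the best model is hard to identify. One has to show that no comparably good predictor can be found.

Here we prove such a bound for unrestricted quantum protocols (Table I). The core problem is to detect that the labels are weakly correlated with one unknown member of a large family of features. If the member is known, quantum counting applies. If it is unknown, we show that the holder of the labels must send nearly as many qubits as a classical protocol sends bits.

**Table I.** Communication cost at accuracy $\epsilon$. There are $M$ attributes, the class has at most $2^d$ members, and $w$ is the sparsity. In the last two rows, $C$ depends on the constant in the sample size.

| Problem | Classical protocol | Any quantum protocol | Conditions |
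|---|---|---|---|
| One known correlation | $O(1/\epsilon^2)$ | $\Omega(1/\epsilon)$ [3,4], nearly attained in [1] | enough data points |
| Improper learning, any sample size | $O(d/\epsilon^2)$ | $\Omega\big(\frac{d}{\epsilon^2\log(1/\epsilon)}\big)$ | $d\ge C\log^2\frac1\epsilon$, $M\ge(d/\epsilon)^C$ |
| Improper learning, $O(d/\epsilon^2)$ samples | $O(d/\epsilon^2)$ | $\Omega(d/\epsilon^2)$ | $d\ge C\log\frac1\epsilon$, $M\ge(d/\epsilon)^C$ |
| Sparse least-square or softmax fitting | send all $N$ labels | $\Omega(N)$ | $N=\Theta\big(\frac{w\log M}{\epsilon^2}\big)$, $M\ge N^C$ |

The closest classical results are the asymmetric lower bound for near-neighbor search [12] and the bounds for detecting a hidden correlation in other distributed models [13]. Learning from data split by rows is studied in [14]. Hardness results for the largest of many inner products have also been derived from polynomial approximation [15,16].

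Our proof instead follows the protocol one message at a time. It builds on the local transition and cut-and-paste arguments of [17–19]; see [20] for recent progress on that approach. Those arguments normally lose a power of the number of rounds, which would be fatal here. The new step is a change of measure that makes the error in each round exponentially small.

We use the following model. Alice holds the attribute vectors $x_1,\dots,x_N\in\{\pm1\}^M$, which form the rows of a matrix $X$. Bob holds the labels $y_1,\dots,y_N$. They share any entangled state that is independent of the data, and hence also shared randomness. They may apply arbitrary local operations and exchange any number of messages, with lengths fixed in advance. In total, Alice sends $A$ qubits and Bob sends $B$ qubits. Logarithms are to base 2, and $c,C>0$ are absolute constants that we do not optimize.

*Detecting a hidden correlation.* For a set $S\subseteq[M]$, let $h_S(x)=\prod_{j\in S}x_j$. For $s\ge1$, define
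$$\mathcal H_{M,s}=\{h_S:|S|=s\},\qquad d=s\log M .$$
This class has at most $2^d$ members, so its VC dimension is at most $d$. The case $s=1$ is the selection of a single attribute. Larger $s$ gives large $d$ with only polynomially many attributes.

In the detection problem, $S$ and $X$ are uniformly random. Under the distribution $P_\rho$, with $0\le\rho\le1$, the labels are independent signs with means $\rho\,h_S(x_i)$. Under $P_0$ they are therefore independent of $(S,X)$. After the last message, Bob is told $S$ and accepts or rejects. The *advantage* of a protocol is the absolute difference between its acceptance probabilities under $P_\rho$ and $P_0$.

**Theorem 1.** For an integer $k\ge1$, set
$$\gamma=N\Big(\frac{88(A+s)}{M}\Big)^{s/2},\qquad \Lambda=\Big(e+\frac{e\rho^2N}{k}\Big)^{k},\qquad \theta=176\rho^2\Big(1+\frac Bk\Big).$$
If $\theta\le1/4$, the advantage of every protocol is at most
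$$2(B+1)\Big(\sqrt{\gamma\Lambda}+2\theta^{k/2}\Big)^{1/2}.\tag{1}$$

The proof uses three lemmas, which are proved in the supplementary materials (SM). Call a family of states $(\sigma_z)$ *$b$-limited* if there is a single state $\omega$ with $\sigma_z\le4^b\omega$ for all $z$.

**Lemma A.** Prepare one party's input register in a fixed state, and give the other party a classical input $z$. At any time at which the first party has received at most $b$ qubits, its reduced states $(\sigma_z)$ are $b$-limited.

The next lemma says that Alice's messages reveal almost nothing about a random feature $h_S$.

**Lemma B.** Let $(\tau_X)$ be $A$-limited, with mean $\bar\tau$ over uniform $X$. For $a\in\{\pm1\}^N$, let $\tau_{S,a}$ be the mean conditioned on $h_S(x_i)=a_i$ for all $i$. Then, for uniform $S$ and $a$,
$$\mathbb E_{S,a}\|\tau_{S,a}-\bar\tau\|_1\le\gamma .$$

The third lemma is the change of measure. Let $\mu_a$ be the distribution of independent signs $y_i$ with means $\rho a_i$. A test that rarely fires when $y$ is independent of $a$ still rarely fires when $y\sim\mu_a$, even if the test depends on $a$.

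**Lemma C.** Let $(\sigma_y)$ be $B$-limited, with mean $\bar\sigma$ over uniform $y\in\{\pm1\}^N$. Let $0\le T_a\le I$ satisfy $\mathbb E_a\operatorname{tr}(T_a\bar\sigma)\le\eta$. If $\theta\le1/4$, then
$$\mathbb E_a\,\mathbb E_{y\sim\mu_a}\operatorname{tr}(T_a\sigma_y)\le\sqrt{\eta\Lambda}+2\theta^{k/2}.$$

*Proof of Theorem 1.* Purify the protocol. Each party keeps its input in a register that is used only as a control. An input distribution $p$ is represented by the state $\sum_z\sqrt{p(z)}\,|z\rangle$, which leaves the output statistics unchanged.

Merge consecutive messages from the same party. The protocol then has $r\le B+1$ rounds of the following form. In round $t$, Bob applies a unitary $W_t$ and sends some qubits, possibly none if $t=1$. Alice then applies a unitary $U_t$ and sends some qubits. After round $r$, Bob measures.

Fix $S$ and $a$, and consider four runs, indexed by $u,v\in\{0,1\}$.

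- Alice's input is uniform if $u=0$. If $u=1$, it is uniform conditioned on $h_S(x_i)=a_i$ for all $i$.
- Bob's input is uniform if $v=0$, and has distribution $\mu_a$ if $v=1$.

Averaged over uniform $S$ and $a$, run $11$ gives $P_\rho$ and run $01$ gives $P_0$. Let $\psi_t^{uv}$ be the global state after round $t$. Let $\phi_t^{uv}=W_t\psi_{t-1}^{uv}$ be the state just before Alice acts in round $t$.

First compare runs $10$ and $00$. After round $t$, Bob's reduced states in these runs have the form $\tau_{S,a}$ and $\bar\tau$, for a family that is $A$-limited by Lemma A. By Uhlmann's theorem and the Fuchs–van de Graaf inequality [21], there is a unitary $V_t$, acting only on the registers that Alice then holds, such that
$$\|\psi_t^{10}-V_t\psi_t^{00}\|^2\le\|\tau_{S,a}-\bar\tau\|_1 .$$
It depends on $S$ and $a$. For $t=0$, let $V_0$ map Alice's input state for $u=0$ exactly to her input state for $u=1$. Define
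$$\Delta_t^v=\psi_t^{1v}-V_t\psi_t^{0v}.$$
Then $\Delta_0^v=0$, and Lemma B gives
$$\mathbb E_{S,a}\|\Delta_t^0\|^2\le\gamma.\tag{2}$$

We now show that the same unitaries work for $v=1$. Put
$$E_t=U_tV_{t-1}-V_tU_t .$$
This operator has norm at most 2, and it acts only on the registers that Alice holds just before applying $U_t$. Since $V_{t-1}$ commutes with $W_t$,
$$\Delta_t^v=U_tW_t\,\Delta_{t-1}^v+E_t\phi_t^{0v}.\tag{3}$$
For $v=0$, Eqs. (2) and (3) give $\mathbb E_{S,a}\|E_t\phi_t^{00}\|^2\le4\gamma$.

Let $\sigma_y$ be Alice's reduced state just before $U_t$, when her input is the uniform superposition and Bob's input is $y$. This family does not depend on $(S,a)$, and it is $B$-limited by Lemma A. Her reduced state is $\bar\sigma$ in $\phi_t^{00}$, and it is $\mathbb E_{y\sim\mu_a}\sigma_y$ in $\phi_t^{01}$. The operators
$$T_a=\tfrac14\,\mathbb E_S\big[E_t^\dagger E_t\big]$$
therefore satisfy the hypotheses of Lemma C with $\eta=\gamma$. Hence
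$$\mathbb E_{S,a}\|E_t\phi_t^{01}\|^2\le4\big(\sqrt{\gamma\Lambda}+2\theta^{k/2}\big).\tag{4}$$

For $v=1$, Eq. (3) gives $\|\Delta_r^1\|\le\sum_{t=1}^r\|E_t\phi_t^{01}\|$. By Eq. (4) and the Cauchy–Schwarz inequality, $\mathbb E_{S,a}\|\Delta_r^1\|$ is at most the quantity in Eq. (1). Finally, $V_r$ does not affect Bob's measurement. For each $(S,a)$, his acceptance probabilities in runs $11$ and $01$ thus differ by at most $\|\Delta_r^1\|$. ∎

The number of rounds enters Eq. (1) only through the prefactor, and a suitable choice of $k$ overwhelms it (SM section IV).

**Corollary 2.** Let $0<\rho\le1/40$, $N\ge d/\rho^2$ and $\ell=\log(2\rho^2N/d)$. Suppose that $M\ge N^4$ and $d\ge2^{12}\ell\log N$. If
$$A\le\sqrt M\qquad\text{and}\qquad B\le10^{-6}\,\frac{d}{\rho^2\ell},$$
then the advantage is less than $1/N$.

*Classification with an arbitrary predictor.* An *agnostic learner* for $\mathcal H_{M,s}$ receives $n$ independent points from an unknown distribution on $\{\pm1\}^M\times\{\pm1\}$. Alice gets the attributes and Bob gets the labels. Alice then outputs a function $g:\{\pm1\}^M\to\{\pm1\}$, which need not belong to the class. For every distribution, with probability at least $2/3$, it must satisfy
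$$\Pr[g(x)\ne y]\le\min_{h\in\mathcal H_{M,s}}\Pr[h(x)\ne y]+\epsilon .$$
Classically, Bob can send $O(d/\epsilon^2)$ labels and Alice can minimize the training error. This succeeds by Hoeffding's inequality and a union bound.

**Theorem 3.** Let $0<\epsilon\le1/160$, and consider an agnostic learner for $\mathcal H_{M,s}$ with $A\le M^{1/8}$.

(a) If $d\ge C\log^2(1/\epsilon)$ and $M\ge(d/\epsilon)^C$, then for every sample size $n$,
$$B\ge\frac{c\,d}{\epsilon^2\log(1/\epsilon)}.$$

(b) For each $K\ge1$ there are $c_K,C_K>0$ with the following property. If $n\le Kd/\epsilon^2$, $d\ge C_K\log(1/\epsilon)$ and $M\ge(d/\epsilon)^{C_K}$, then $B\ge c_K\,d/\epsilon^2$.

(c) Let $s=1$ and $0<\delta<1$. If $\epsilon$ is small enough in terms of $\delta$, and $M\ge\epsilon^{-300/\delta}$, then $B\ge\epsilon^{-2+\delta}$ for every sample size $n$.

In each case $M^{1/8}$ exceeds the stated bound. The bounds therefore hold for the total cost $A+B$ with no restriction on $A$.

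*Proof.* Set $\rho=4\epsilon$.

(a) Let $N=\lceil4d/\epsilon^4\rceil$, so that $M\ge N^8$ for large $C$. We may assume $B\le d/\epsilon^2$. Given an instance of the detection problem, the parties run the learner on the uniform distribution over its $N$ rows, sampling rows with shared randomness. Alice then sends the $N$ bits $g_i=g(x_i)$. Bob accepts if $\sum_ig_iy_i\ge\epsilon N$. In total, Alice sends $A+N\le\sqrt M$ qubits.

Under $P_\rho$, Hoeffding's inequality gives $\sum_ih_S(x_i)y_i\ge3\epsilon N$, except with probability $e^{-\epsilon^2N/2}$. An excess error of $\epsilon$ lowers this sum by at most $2\epsilon N$. Bob therefore accepts with probability at least $2/3-e^{-\epsilon^2N/2}$.

Under $P_0$, fix $X$. Let $\{G_g\}$ be the measurement that produces the vector $(g_i)$ from Alice's final state $\sigma_y$. By Lemma A, Bob accepts with probability at most
$$4^B\sum_g\operatorname{tr}(G_g\omega)\,\Pr_y\Big[\sum_ig_iy_i\ge\epsilon N\Big]\le4^Be^{-\epsilon^2N/2}.\tag{5}$$
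Since $\epsilon^2N/2\ge2d/\epsilon^2$ and $B\le d/\epsilon^2$, the advantage exceeds $1/2$.

Here $\ell\le4\log(1/\epsilon)$ and $\log N\le\log d+5\log(1/\epsilon)$. For large $C$, the condition $d\ge2^{12}\ell\log N$ follows from $d\ge C\log^2(1/\epsilon)$. Corollary 2 gives the claim.

(b) Let $n'=\lceil4d/\epsilon^2\rceil$ and $N=n+n'$. Run the learner on the first $n$ rows of a detection instance. Alice sends her predictions for the other $n'$ rows, and Bob accepts if their mean product with his labels is at least $\epsilon$.

Under $P_\rho$, the rows are independent and identically distributed given $S$, and a successful learner has $\mathbb E[g(x)y]\ge2\epsilon$. Bob thus accepts with probability at least $2/3-e^{-2d}$. Under $P_0$, the last $n'$ labels are independent of the predictions, so he accepts with probability at most $e^{-2d}$. Corollary 2 now applies with $\ell=O(\log 2K)$.

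(c) Suppose $B<\epsilon^{-2+\delta}$, and use the reduction of part (a) with $N=\lceil\epsilon^{-4}\rceil$. By Eq. (5), the advantage exceeds $1/2$ for small $\epsilon$. Apply Theorem 1 with $k=\lceil20/\delta\rceil$. With constants depending on $\delta$,
$$\theta^{k/2}=O(\epsilon^{10}),\qquad\Lambda=O(\epsilon^{-2k}),\qquad\gamma=O(\epsilon^{-4}M^{-1/4}).$$
Since $75/\delta\ge2k+24$, we have $\gamma\Lambda=O(\epsilon^{20})$. Equation (1) then bounds the advantage by $O(\epsilon^3)$, a contradiction. ∎

The proofs of (a) and (c) apply equally when the goal is only a low training error on a fixed data set of the stated size $N$. They also cover the oracle setting of [1]. An algorithm that knows $X$ and makes $Q$ quantum queries to the labels gives a protocol with $A=B=Q(\lceil\log N\rceil+1)$. Under the conditions of (a), it therefore needs $d/\epsilon^2$ queries, up to a factor $O(\log(1/\epsilon)\log(d/\epsilon))$.

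*Sparse least-square fitting.* We return to the two fitting problems of [1], now with more attributes than data points. Let the $x_i$ be independent and uniform in $\{\pm1\}^M$, and let
$$y_i=\lambda^Tx_i+\xi_i.\tag{6}$$
The $\xi_i$ are independent and have the logistic density $f(z)=e^{-z}/(1+e^{-z})^2$. The vector $\lambda$ has at most $w$ nonzero entries, and $\|\lambda\|_2\le1$. For every such $\lambda$, Alice must output $\hat\lambda$ with $\|\hat\lambda-\lambda\|_2\le\epsilon$, with probability at least $2/3$.

The attributes have identity covariance, so $\|\hat\lambda-\lambda\|_2^2$ is exactly the excess mean square error. Standard centralized estimators use $O(w\log M/\epsilon^2)$ data points [22].

**Theorem 4.** Let $0<\epsilon\le1/160$, $N\ge w\log M/\epsilon^2$ and
$$L=\log\frac{2\epsilon^2N}{w\log M}.$$
Suppose that $\log M\ge2^{16}L\log N$. Then every protocol for this task with $A\le M^{1/8}$ has
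$$B\ge\frac{c\,w\log M}{\epsilon^2L}.$$
In particular, if $N=\Theta(w\log M/\epsilon^2)$ and $M$ is at least a large enough power of $N$, every protocol has $A+B=\Omega(N)$.

*Proof.* Let $\rho=4\epsilon/\sqrt w$. Form $w$ disjoint blocks of $M'=\lfloor M/w\rfloor\ge\sqrt M$ attributes. Choose $j_t$ uniformly in block $t$, and put $\lambda=\rho\sum_te_{j_t}$. For $0\le t\le w$, let $H_t$ be the experiment in which the labels are
$$y_i=\rho\sum_{u\le t}x_{i,j_u}+\rho\sum_{u>t}x'_{i,u}+\xi_i,$$
where the $x'_{i,u}$ are fresh uniform signs. Then $H_w$ is the model (6), while in $H_0$ the data are independent of $j_1,\dots,j_w$.

Let $\hat j_t$ be the position of the largest entry of $\hat\lambda$ in block $t$. Let $\mathcal E$ be the event that $\hat j_t=j_t$ in at least half of the blocks. A block with $\hat j_t\ne j_t$ contributes at least $\rho^2/2$ to $\|\hat\lambda-\lambda\|_2^2$, so a successful estimate has at most $w/8$ such blocks. Thus $\mathcal E$ has probability at least $2/3$ in $H_w$. In $H_0$ it has probability at most $2/M'$, by Markov's inequality. For some $t$, its probabilities in $H_t$ and $H_{t-1}$ therefore differ by at least $1/(2w)\ge1/N$.

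We turn this difference into a detection protocol with $s=1$ and $M'$ attributes. Alice places her input in block $t$. All other attributes, and all $j_u$ with $u\ne t$, come from shared randomness. Write $f_\pm(z)=f(z\mp\rho)$. Bob converts each of his binary labels $b$ into a real number $z$, drawn with density
$$K_b=\frac{f_++f_-}{2}+b\,\frac{f_+-f_-}{2\rho}.$$
This is a probability density, because $|(\ln f)'|\le1$ implies $|f_+-f_-|\le\tanh(\rho)(f_++f_-)$. The same conversion is standard in differential privacy [23].

Under $P_\rho$, the number $z$ in row $i$ is distributed as $\rho x_{i,j_t}+\xi_i$. Under $P_0$, it is distributed as $\rho x'_{i,t}+\xi_i$. Bob adds the terms with $u\ne t$, which he knows or can sample. The resulting data follow $H_t$ and $H_{t-1}$, respectively.

The parties run the fitting protocol, and Alice sends $\hat j_1,\dots,\hat j_w$. When Bob is told $S=\{j_t\}$, he accepts if $\mathcal E$ holds. The advantage is at least $1/N$, and Alice has sent at most $A+w\lceil\log M\rceil\le2M^{1/8}\le\sqrt{M'}$ qubits.

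For this instance, $d=\log M'\ge\frac12\log M$ and $\ell\le L+5\le6L$. The hypotheses of Corollary 2 hold, and it gives $B>10^{-6}d/(\rho^2\ell)$. This is the claimed bound. The last statement follows because $M^{1/8}\ge N$. ∎

The obstacle is not the nonconvexity of the sparsity constraint. For $w=\lfloor1/(16\epsilon^2)\rfloor$, the hard instances have $\|\lambda\|_1\le1$. Under the same conditions, fitting over the unit $\ell_1$ ball, as in the Lasso, therefore needs $\Omega\big(\log M/(\epsilon^4L)\big)$ qubits.

*Sparse softmax classifier.* In two-class softmax regression, the labels are signs with
$$\Pr[y_i=1\mid x_i]=\frac1{1+e^{-\lambda^Tx_i}}.\tag{7}$$

**Corollary 5.** Theorem 4 holds unchanged for the model (7).

*Proof.* The sign of a label from Eq. (6) has the distribution (7). Bob can take signs locally, so a protocol for (7) gives a protocol for (6) at the same cost. ∎

Here Bob can centralize the data by sending $N$ bits. In the regime of the last statement of Theorem 4, no quantum protocol improves on this by more than a constant factor.

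*Conclusion and Outlook.* Quantum counting estimates one known correlation at cost about $1/\epsilon$, but no protocol turns this into a general saving for learning. For $d\ge C\log^2(1/\epsilon)$, the worst-case quantum cost of agnostic learning over classes of $2^d$ classifiers is $d/\epsilon^2$, up to a factor $O(\log(1/\epsilon))$. Least-square fitting and softmax regression also lose their saving in the sparse, high-dimensional regime.

The proof identifies the reason. A coherent gain requires Alice's messages to depend on the feature that carries the signal. They can hardly do so until Bob's messages have singled out that feature, and this already costs him nearly the classical amount.

Three questions remain. We do not know whether the logarithm in Theorem 3(a) can be removed. We have not determined the exact exponent of $1/\epsilon$ for improper learning when $M$ is a fixed power of $1/\epsilon$. Our bounds also leave open the cost of improperly learning dense linear classifiers in low dimension.

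---

## Supplementary Materials

### I. Limited families of states

*Proof of Lemma A.* This is a standard estimate; compare [24]. We use induction over the steps of the protocol. Initially, the first party's state does not depend on $z$. The other party's local operations do not change it. The first party's own operations, including sending a register away, apply the same channel to every $\sigma_z$, and we apply that channel to $\omega$ as well.

Suppose that the first party holds $R$ and receives a qubit $Q$. The average of $\sigma_{RQ}$ over conjugation by the four Pauli operators on $Q$ is $\sigma_R\otimes I/2$. One of these operators is the identity, so
$$\sigma_{RQ}\le4\,\sigma_R\otimes I/2 .$$
Replacing $\omega$ by $\omega\otimes I/2$ increases $b$ by one. ∎

### II. A Fourier inequality

For $z\in\{\pm1\}^m$ and $R\subseteq[m]$, write $z_R=\prod_{i\in R}z_i$ and $\hat\sigma_R=\mathbb E_z[z_R\sigma_z]$.

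Let $Z_R$ be Hermitian operators indexed by the sets of size $k\ge1$. For $0\le j\le k$, the *flattening* $F^{(j)}$ is the block matrix whose rows are the sets $U$ of size $j$ and whose columns are the sets $V$ of size $k-j$. Its $(U,V)$ entry is $Z_{U\cup V}$ if $U\cap V=\emptyset$, and zero otherwise. Bounding operator-valued polynomials through their flattenings goes back to Haagerup and Pisier [25]. We prove the form that we need.

**Lemma D.** If $(\sigma_z)$ is $b$-limited and $\|F^{(j)}\|\le\nu$ for all $j$, then
$$\Big|\sum_{|R|=k}\operatorname{tr}(Z_R\hat\sigma_R)\Big|\le\nu\,\big[44(1+b/k)\big]^{k/2}.$$

*Proof.* Let $Z(z)=\sum_Rz_RZ_R$ and $p=\lfloor b/k\rfloor+1$. The sum to be bounded equals $\mathbb E_z\operatorname{tr}(Z(z)\sigma_z)$. By Jensen's inequality and $\sigma_z\le4^b\omega$, its absolute value is at most
$$\Big(4^b\,\mathbb E_z\operatorname{tr}\big(Z(z)^{2p}\omega\big)\Big)^{1/2p}\le2^k\max_{\|v\|=1}\|Z^pv\|_{L^2}^{1/p}.\tag{8}$$
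Here $L^2$ is the space of vector-valued functions on the cube with the uniform measure, and $v$ is a constant function.

Define $D_i$ on $L^2$ by $D_iz_R=z_{R\setminus\{i\}}$ if $i\in R$, and $D_iz_R=0$ otherwise. Multiplication by $z_i$ equals $D_i+D_i^\dagger$, and operators with different indices commute. With $D_U=\prod_{i\in U}D_i$, multiplication by $Z$ is therefore
$$Z=\sum_{j=0}^k\ \sum_{|U|=j,\ |V|=k-j}D_U^\dagger\,F^{(j)}_{UV}\,D_V .$$
If $\phi$ has degree at most $kp$, then
$$\sum_{|U|=j}\|D_U\phi\|^2=\sum_R\binom{|R|}{j}\|\hat\phi_R\|^2\le\binom{kp}{j}\|\phi\|^2 .$$
For unit vectors $\phi,\psi\in L^2$ of degree at most $kp$, the Cauchy–Schwarz inequality and Vandermonde's identity give
$$|\langle\phi,Z\psi\rangle|\le\nu\sum_{j=0}^k\sqrt{\binom{kp}{j}\binom{kp}{k-j}}\le\nu\sqrt{(k+1)\binom{2kp}{k}}\le\nu\,(11p)^{k/2}.$$
The last step uses $k+1\le2^k$ and $\binom{2kp}{k}\le(2ep)^k$.

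The functions $v,Zv,\dots,Z^pv$ all have degree at most $kp$. Applying the last bound $p$ times gives $\|Z^pv\|^{1/p}\le\nu(11p)^{k/2}$. Substitute this into Eq. (8) and use $p\le1+b/k$. ∎

### III. Proofs of Lemmas B and C

*Proof of Lemma B.* First let $(\tau_x)$ be an $A$-limited family indexed by one row $x\in\{\pm1\}^M$. Apply Lemma D with $k=s$ and $Z_S=\operatorname{sgn}(\hat\tau_S)$. Each flattening has at most $2^s\binom Ms$ nonzero blocks, each of norm at most 1, so we may take $\nu^2=2^s\binom Ms$. Dividing by $\binom Ms\ge(M/s)^s$ gives
$$\mathbb E_S\|\hat\tau_S\|_1\le\Big(\frac{88(A+s)}{M}\Big)^{s/2}.\tag{9}$$
This is a version, allowing entanglement, of the bound on XOR random access codes in [26].

Now take the family $(\tau_X)$ of the lemma. Let $\tau^{(i)}$ be its mean conditioned on $h_S(x_{i'})=a_{i'}$ for all $i'\le i$. Then $\tau^{(0)}=\bar\tau$, $\tau^{(N)}=\tau_{S,a}$, and
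$$\tau^{(i)}-\tau^{(i-1)}=a_i\,\mathbb E\big[h_S(x_i)\,\tau_X\ \big|\ h_S(x_{i'})=a_{i'}\text{ for }i'<i\big].$$
By convexity,
$$\mathbb E_a\|\tau^{(i)}-\tau^{(i-1)}\|_1\le\mathbb E_{X_{-i}}\big\|\mathbb E_{x_i}[h_S(x_i)\tau_X]\big\|_1,$$
where $X_{-i}$ denotes the other rows. For each fixed $X_{-i}$, Eq. (9) bounds the average of the norm on the right over $S$. Summing over the $N$ rows gives $\gamma$. ∎

*Proof of Lemma C.* Relative to the uniform distribution, the pair $(a,y)$ has density $\prod_i(1+\rho a_iy_i)=\sum_R\rho^{|R|}a_Ry_R$. The quantity to be bounded is therefore
$$\sum_{i\ge0}\rho^ic_i,\qquad c_i=\sum_{|R|=i}\operatorname{tr}(\hat T_R\hat\sigma_R).$$
We treat the degrees below $k$ and the remaining degrees separately.

For the low degrees, let $q(a,y)=\operatorname{tr}(T_a\sigma_y)\in[0,1]$. For independent uniform $a$ and $y$, we have $\mathbb E\,q^2\le\mathbb E\,q\le\eta$. As in the low-degree likelihood ratio method [27], the Cauchy–Schwarz inequality gives
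$$\sum_{i<k}\rho^ic_i=\mathbb E\Big[q\sum_{|R|<k}\rho^{|R|}a_Ry_R\Big]\le\Big(\eta\sum_{i<k}\binom Ni\rho^{2i}\Big)^{1/2}.$$
With $\alpha=1+\rho^2N/k$,
$$\sum_{i<k}\binom Ni\rho^{2i}\le\alpha^k\sum_{i\ge0}\frac{(\rho^2N/\alpha)^i}{i!}\le(e\alpha)^k=\Lambda .$$
The low degrees thus contribute at most $\sqrt{\eta\Lambda}$.

For a degree $i\ge k$, we bound the flattenings of $(\hat T_R)_{|R|=i}$. Multiplication by $a\mapsto T_a$ has norm at most 1 on $L^2$. In the Fourier basis, its $(U,V)$ block is $\hat T_{U\triangle V}$.

Choose a uniformly random set $J\subseteq[N]$. Keep only the rows $U\subseteq J$ of size $j$ and the columns $V\subseteq[N]\setminus J$ of size $i-j$, and set all other blocks to zero. The norm remains at most 1. A disjoint pair $(U,V)$ of these sizes is kept with probability $2^{-i}$, and an intersecting pair is never kept. The average over $J$ is therefore $2^{-i}F^{(j)}$, which shows that $\|F^{(j)}\|\le2^i$.

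Lemma D now gives
$$\rho^i|c_i|\le\big[176\rho^2(1+B/i)\big]^{i/2}\le\theta^{i/2}.$$
Since $\theta\le1/4$, these terms sum to at most $2\theta^{k/2}$. ∎

### IV. Proof of Corollary 2

The hypotheses give $N\ge1600$, $\ell\ge1$, $s\le\sqrt M$ and $M^{1/4}\ge176$. Hence
$$\gamma\le N\big(176\,M^{-1/2}\big)^{s/2}\le N2^{-d/8}.$$
Take $k=\lfloor d/(256\ell)\rfloor$, so that $k\ge d/(512\ell)\ge8\log N$. Then
$$\theta\le\frac{176}{1600}+176\cdot512\cdot10^{-6}<\frac14 .$$
Since $\rho^2N=2^{\ell-1}d$, we also have
$$\Lambda\le\big[e(1+256\,\ell\,2^\ell)\big]^k\le2^{12\ell k}\le2^{d/16}.$$
It follows that
$$\sqrt{\gamma\Lambda}+2\theta^{k/2}\le\sqrt N\,2^{-d/32}+2^{1-k}\le2\sqrt N\,2^{-k}\le2N^{-15/2}.$$
Finally, $B+1\le N$, so Eq. (1) bounds the advantage by $2\sqrt2\,N^{-11/4}<1/N$. ∎

---

## References

[1] H. Tang, B. Li, G. Wang, H. Xu, C. Li, A. Barr, P. Cappellaro, and J. Li, Communication-efficient quantum algorithm for distributed machine learning, Phys. Rev. Lett. **130**, 150602 (2023); arXiv:2209.04888.

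[2] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, Communication complexity of estimating correlations, STOC (2019).

[3] A. A. Razborov, Quantum communication complexity of symmetric predicates, Izv. Math. **67**, 145 (2003).

[4] A. Montanaro, The quantum complexity of approximating the frequency moments, arXiv:1505.00113.

[5] M. Gragera Garcés and L. Pira, Quantum ring all-reduce: communication and privacy advantages for distributed learning, arXiv:2606.20344.

[6] A. Montanaro and C. Shao, Quantum communication complexity of linear regression, arXiv:2210.01601.

[7] D. Gilboa, H. Michaeli, D. Soudry, and J. R. McClean, Exponential quantum communication advantage in distributed inference and learning, arXiv:2310.07136.

[8] S. Arunachalam and R. de Wolf, Optimal quantum sample complexity of learning algorithms, J. Mach. Learn. Res. **19** (2018).

[9] N. Isogai, S. Yoshida, and M. Murao, Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries, arXiv:2609.38403.

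[10] W. Salmon, S. Strelchuk, and T. Gur, Provable advantage in quantum PAC learning, arXiv:2309.10887.

[11] D. Z. Zanger, A quadratic sample complexity reduction for agnostic learning via quantum algorithms, arXiv:2310.15576.

[12] A. Andoni, P. Indyk, and M. Pătraşcu, On the optimality of the dimensionality reduction method, FOCS (2006).

[13] O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, NeurIPS (2014); Y. Dagan and O. Shamir, Detecting correlations with little memory and communication, COLT (2018).

[14] D. M. Kane, R. Livni, S. Moran, and A. Yehudayoff, On communication complexity of classification problems, COLT (2019).

[15] A. A. Sherstov, The approximate degree of DNF and CNF formulas, arXiv:2209.01584.

[16] R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff, Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity, arXiv:2607.20393.

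[17] H. Klauck, A. Nayak, A. Ta-Shma, and D. Zuckerman, Interaction in quantum communication, arXiv:quant-ph/0603135.

[18] R. Jain, J. Radhakrishnan, and P. Sen, A lower bound for the bounded round quantum communication complexity of set disjointness, FOCS (2003).

[19] A. Nayak and D. Touchette, Augmented index and quantum streaming algorithms for DYCK(2), CCC (2017).

[20] P. Yao and Y. Zhou, Information potential: a variational approach to quantum information complexity, arXiv:2609.39328.

[21] J. Watrous, *The Theory of Quantum Information* (Cambridge University Press, 2018), Ch. 3.

[22] S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, Stat. Sci. **27**, 538 (2012).

[23] P. Kairouz, S. Oh, and P. Viswanath, The composition theorem for differential privacy, ICML (2015).

[24] A. Nayak and J. Salzman, Limits on the ability of quantum states to convey classical messages, J. ACM **53**, 184 (2006).

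[25] U. Haagerup and G. Pisier, Bounded linear operators between C\*-algebras, Duke Math. J. **71**, 889 (1993).

[26] A. Ben-Aroya, O. Regev, and R. de Wolf, A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs, FOCS (2008).

[27] D. Kunisky, A. S. Wein, and A. S. Bandeira, Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio, arXiv:1907.11636.
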